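\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Capacity of Tensor-Spherical Graph Embeddings via Rotation Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Qiu's recovery theorem for tensor-spherical graph embeddings, which says that a $d\times d$ embedding supports on the order of $d^2$ edges for edge queries and $d^{3/2}$ edges for edge composition. The proof uses one moment generating function bound and one random rotation. It needs neither the law of a dot product nor Bernstein's inequality, and it never expands the square of the noise. It covers the versions with shared vertices, and it works below capacity, where the original argument does not give a small error probability. The original statements need two corrections, which we make and show to be necessary.
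\end{abstract}

\section{Introduction}
A directed graph can be stored in a $d\times d$ matrix by giving each vertex a random unit vector and adding up one outer product per edge:
\[
G=\sum_{(x,y)\in E}xy^T .
\]
The score $a^TGb$ then tests for an edge from $a$ to $b$, and $a^TG^2b$ tests for a path of length two. The main quantitative result of Qiu \cite[Theorems 10.6, 10.8, 11.6, 11.8]{Qiu} concerns a graph with $k$ edges. It bounds the probability that a true query fails to beat $M$ spurious ones by
\[
Me^{-cd^2/k}\quad\text{for edge queries},\qquad Me^{-cd^3/k^2}\quad\text{for edge composition},
\]
with corrections when other edges touch the queried path.

The difficulty lies in composition. If $N$ is the sum of the unrelated edges, then $a^TN^2b$ has about $k^2$ dependent terms. \textbf{We avoid these terms by rotating $N$: its second application to a vector may be replaced by an application to a fresh random direction.} The proof has three steps:
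\begin{enumerate}
\item $N$ stretches a given vector by a factor $O(\sqrt{1+k/d})$.
\item $\|N^2b\|$ has the same law as $\|Nb\|\,\|Nz\|$, where $z$ is an independent uniform unit vector.
\item The dot product with the random vector $a$ gains a factor of order $d^{-1/2}$.
\end{enumerate}
For $k\ge d$ the noise is therefore $O(\sqrt k/d)$ for edge queries and $O(k/d^{3/2})$ for composition.

\section{Related Work}
Sums of outer products go back to Kohonen's correlation matrix memory \cite{Kohonen} and Smolensky's tensor product binding \cite{Smolensky}. The argument in \cite{Qiu}, repeated in \cite[Appendix A]{Qiu2}, expands each score, counts the terms of each type to obtain a variance $\sigma^2$, and applies Bernstein's inequality. It has two gaps. First, the terms of a composition score share factors, so they are not independent. Second, the resulting bound is
\begin{equation}\label{eq:old}
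\exp\Big(-\frac{1/2}{\sigma^2+1/3}\Big),
\end{equation}
which always exceeds $e^{-3/2}$ and so says nothing when $M\ge5$. The $1/3$ is dropped by taking $\sigma^2$ to be at least of order one, that is, by working at or beyond capacity.

For edge queries on disjoint edges, rigorous results exist in the associative memory literature. Nichani, Lee and Bietti \cite{NLB} obtain capacity $d^2$ up to logarithmic factors for spherical codes. Barnfield et al.\ \cite{BKNLL} show that, with Gaussian codes, all $k$ pairs are retrieved when $\liminf d^2/(k\log k)>8$. These results apply the memory only once. We know of no earlier complete proof of the composition bound.

Our tools have classical sources. Linearizing a squared norm with an auxiliary Gaussian is standard; see Hsu, Kakade and Zhang \cite{HKZ}. Factoring a norm by rotation invariance is familiar for products of \emph{independent} matrices; see Cohen and Newman \cite{CN}, or \cite[Proposition 2.8]{CDNT} for a recent statement. Burda, Nowak and Swiech \cite{BNS} observed that powers and independent products of isotropic matrices have the same limiting spectrum. We use an exact form of this idea for the square of a single matrix.

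\section{Notation and Terminology}
A \emph{code} is a uniform random vector on $\mathbb S^{d-1}$, where $d\ge2$. Different vertices have independent codes, and one letter denotes both a vertex and its code. We write $\|\cdot\|$ for the Euclidean norm and the operator norm. The constants $c,C>0$ and those implied by $O(\cdot)$ are absolute.

Given a parameter $\epsilon\in(0,1]$, we call an event \emph{likely} if it fails with probability at most $Ce^{-d\epsilon^2/4}$. An intersection of a bounded number of likely events is likely.

\section{Recovery Theorem Overview}
We use the graphs of \cite{Qiu}. They have $k$ edges in total, of three kinds:
\begin{enumerate}
\item A \emph{signal path}, which is $u\to v$ for edge queries ($n=1$) and $u\to v\to w$ for edge composition ($n=2$).
\item $L$ \emph{pendant edges}, each joining a path vertex, in either direction, to a new vertex called its leaf.
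\item \emph{Isolated edges} $(q_i,r_i)$, which meet no other edge.
\end{enumerate}
The true score is $T=u^TGv$ if $n=1$ and $T=u^TG^2w$ if $n=2$. A spurious score is $F=a^TG^nb$ with $a\ne b$. For $n=1$ the pair $(a,b)$ may be any non-edge. For $n=2$ both vertices lie outside the graph, as in \cite{Qiu}.

\begin{theorem}[Correct Recovery]\label{thm:main}
Let $\alpha$ be the out-degree of $u$ and, if $n=2$, let $\beta$ be the in-degree of $w$. Put
\[
D_1=1+L+\frac kd,\qquad D_2=L+\Big(\alpha+\frac kd\Big)\Big(\beta+\frac kd\Big).
\]
For any $M$ spurious pairs, let $A$ be the event that $T$ exceeds all of their scores. Then
\[
P(A)\ge1-Me^{-cd/D_n}.
\]
In particular, if $k\ge(1+L)d$, then $P(A)\ge1-Me^{-cd^2/k}$ for edge queries and $P(A)\ge1-Me^{-cd^3/k^2}$ for edge composition.
\end{theorem}

The case $L=0$ gives Theorems 10.6 and 11.6 of \cite{Qiu} for all $k\ge d$. The arguments there assume that $k$ is at least of order $d^2$ and $d^{3/2}$, respectively. In Theorems 10.8 and 11.8, where the displayed composition graph has $\beta=1$, the variances $\sigma^2$ have the orders
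\[
\frac{1+L}d+\frac k{d^2}\qquad\text{and}\qquad\frac Ld+\frac{\alpha k}{d^2}+\frac{k^2}{d^3}.
\]
In both cases $D_n/d=O(\sigma^2+1/d)$. So, up to the absolute constant in the exponent, which we do not track, we obtain \eqref{eq:old} with $1/3$ improved to $1/d$.

The two corrections to \cite{Qiu} are that our exponent is never more than of order $d$, and that $D_2$ contains the product $\alpha\beta$. Section \ref{sec:needed} shows that the statements are false without them.

\section{Spherical Codes}
We first record what a matrix of codes does to a given vector, and then apply this to the isolated edges.

\begin{theorem}[Code Matrices]\label{thm:codes}
Let the columns of $X\in\R^{d\times m}$ be independent codes, and let $(y,\gamma)\in\R^d\times\R^m$ be independent of $X$. The following are likely:
\[
\text{(a) }|y^TX\gamma|\le\epsilon\|y\|\|\gamma\|,\quad
\text{(b) }\|X^Ty\|^2\le\Big(1+\frac{2m}d\Big)\|y\|^2,\quad
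\text{(c) }\|X\gamma\|^2\le3\|\gamma\|^2 .
\]
\end{theorem}
\begin{proof}
A standard Gaussian vector in $\R^d$ factors as $g=\|g\|x$, where $x$ is a code independent of $\|g\|$. Jensen's inequality gives $E\|g\|^{2i}\ge d^i$. Hence, for fixed $h$, the even moments of $\ip xh$ are at most those of $\ip gh/\sqrt d$. The odd moments vanish, so $Ee^{\ip xh}\le e^{\|h\|^2/(2d)}$.

By conditioning and scaling, we may take $y$ and $\gamma$ to be fixed unit vectors. Let $Y\in\R^j$ be one of $y^TX\gamma$, $X^Ty$, $X\gamma$, so that $j=1,m,d$ respectively. Multiplying the last bound over the columns gives $Ee^{\ip Yh}\le e^{\|h\|^2/(2d)}$ for all $h\in\R^j$. With an independent standard Gaussian $g\in\R^j$,
\begin{equation}\label{eq:gauss}
Ee^{d\|Y\|^2/4}=Ee^{\sqrt{d/2}\,\ip Yg}\le Ee^{\|g\|^2/4}=2^{j/2}.
\end{equation}
Thus $P(\|Y\|^2>s)\le2^{j/2}e^{-ds/4}$. Take $s=\epsilon^2$ for (a), and $s=1+2j/d$ for (b) and (c).
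\end{proof}

\begin{theorem}[Isolated Edges]\label{thm:noise}
Let $N=\sum_iq_ir_i^T$ be a sum of at most $k$ isolated edges, and let $\rho=\sqrt{3(1+2k/d)}$. If the pair of vectors $(x,y)$ is independent of the codes in $N$, the following are likely:
\[
\|Ny\|\le\rho\|y\|,\qquad|x^TNy|\le\epsilon\rho\|x\|\|y\|,\qquad\|N^2y\|\le\rho^2\|y\|.
\]
\end{theorem}
\begin{proof}
Condition on $x$ and $y$. Write $N=QR^T$, where $Q$ and $R$ have columns $q_i$ and $r_i$. Part (b) of Theorem \ref{thm:codes} bounds $\gamma=R^Ty$. Parts (c) and (a), applied to $Q$ and $\gamma$, then give the first two claims.

For the third, let $U$ be an independent uniformly random orthogonal matrix. The matrix $UN=\sum_i(Uq_i)r_i^T$ has the same law as $N$. Given $N$, the vector $UNy$ is uniform on the sphere of radius $\|Ny\|$. Therefore
\begin{equation}\label{eq:rot}
\|N^2y\|\overset{\rm law}{=}\|UNUNy\|=\|N(UNy)\|\overset{\rm law}{=}\|Ny\|\,\|Nz\|,
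\end{equation}
where $z$ is a fresh code. Apply the first claim to each of the two factors.
\end{proof}

\section{Edge Queries}
When $L=0$ we have $T=1+u^TNv$, and Theorem \ref{thm:noise} applies at once. Shared vertices add only a bounded number of terms.

\begin{theorem}[Edge Query Scores]\label{thm:query}
Let $n=1$. For any vertices $a\ne b$, it is likely that
\[
\big|a^TGb-1_{\{(a,b)\in E\}}\big|\le\epsilon(3+4\sqrt L+\rho)=O(\epsilon\sqrt{D_1}).
\]
\end{theorem}
\begin{proof}
The error is the sum of $\ip ax\ip yb$ over the edges $(x,y)\ne(a,b)$. Set aside the signal edge and any edge that has $a$ or $b$ as an endpoint off the path. This removes at most three terms. Each contains a dot product of two different codes, so it is likely at most $\epsilon$ in absolute value.

Group the remaining pendant edges by path vertex and direction. Each of the four groups contributes $\ip ax\ip pb$ or $\ip ap\ip yb$, where $p$ is a sum of at most $L$ codes independent of $(a,b)$. By Theorem \ref{thm:codes}(a), this is likely at most $\epsilon\sqrt L$ in absolute value. The remaining isolated edges are independent of $(a,b)$, and Theorem \ref{thm:noise} bounds their contribution by $\epsilon\rho$.
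\end{proof}

\section{Edge Composition}
In this section $n=2$, and $(a,b)$ is either $(u,w)$ or a spurious pair. Let $I$ be the ideal score, which is $1$ in the first case and $0$ in the second. Write $G=S+N$, where $N$ holds the isolated edges. Then
\[
a^TG^2b=a^TS^2b+(S^Ta)^TNb+a^TN(Sb)+\ip a{N^2b}.
\]
The triple $(S,a,b)$ is independent of the codes in $N$, and $a$ is independent of $N^2b$. By Theorems \ref{thm:noise} and \ref{thm:codes}(a), it is likely that
\begin{equation}\label{eq:split}
|a^TG^2b-a^TS^2b|\le\epsilon\rho\,\big(\|S^Ta\|+\|Sb\|+\rho\big).
\end{equation}
Only the signal path and its pendant edges remain.

\subsection{Disjoint Edges}
\begin{theorem}[Composition Scores]\label{thm:comp}
If $L=0$, it is likely that $|a^TG^2b-I|\le\epsilon(2+\rho)^2$.
\end{theorem}
\begin{proof}
Here $S=uv^T+vw^T$ has norm at most $2$, and $a^TS^2b$ is a sum of four products
\begin{equation}\label{eq:prod}
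\ip ax\ip y{x'}\ip{y'}b .
\end{equation}
In the true query one of them is $\ip uu\ip vv\ip ww=1$. Every other product contains a dot product of two different codes. So it is likely that $|a^TS^2b-I|\le4\epsilon$. Now add \eqref{eq:split}.
\end{proof}

\subsection{Impact of Vertex Connectivity}
The same argument handles pendant edges once parallel ones are merged.

\begin{theorem}[Composition Scores with Shared Vertices]\label{thm:conn}
If $\delta=\epsilon\sqrt{1+L}\le1$, it is likely that $|a^TG^2b-I|=O(\epsilon\sqrt{D_2})$.
\end{theorem}
\begin{proof}
Merge the pendant edges with the same path vertex and direction by summing their leaves. Then $S$ is a sum of at most eight terms $xy^T$. In each, one factor is a path code and the other is a path code or a \emph{leaf sum}. No leaf sum occurs twice.

Let $x$ and $y$ range over $u,v,w,a,b$ and the leaf sums, and let $m_x$ be the number of codes in $x$. By Theorem \ref{thm:codes}(c) and (a), it is likely that
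\[
\|x\|\le\sqrt{3m_x}\quad\text{for all }x,\qquad|\ip xy|\le\epsilon\sqrt{3m_xm_y}\quad\text{for all }x\ne y.
\]
We work on this event. In $S^Ta=\sum\ip axy$, the terms with $x=a$ have norm $O(\sqrt\alpha)$ and the others have norm $O(\delta)$. Hence $\|S^Ta\|=O(\sqrt\alpha)$, and likewise $\|Sb\|=O(\sqrt\beta)$.

Next, $a^TS^2b$ is a sum of at most $64$ products \eqref{eq:prod}, of two kinds.
\begin{enumerate}
\item At most one of $y,x'$ is a leaf sum. Then each factor either pairs a code with itself or is $O(\delta)$. All three factors match only for the path $u\to v\to w$ in the true query. These products sum to $I+O(\delta)$.
\item Both $y$ and $x'$ are leaf sums, necessarily different ones. If $x=a$ and $y'=b$, then $m_y\le\alpha$ and $m_{x'}\le\beta$, so the product is $O(\epsilon\sqrt{\alpha\beta})$. Otherwise an outer factor is $O(\epsilon)$, and the product is $O(\epsilon^2L)=O(\delta)$.
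\end{enumerate}
Together with \eqref{eq:split}, the total error is
\[
O\big(\delta+\epsilon(\sqrt\alpha+\rho)(\sqrt\beta+\rho)\big)=O(\epsilon\sqrt{D_2}).\qedhere
\]
\end{proof}

\section{Memory and Capacity Scaling}
\subsection{Correct Recovery}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\epsilon=c_0/\sqrt{D_n}$, with $c_0\le1$ small enough that the errors in Theorems \ref{thm:query} and \ref{thm:conn} are below $1/2$. Each spurious score then satisfies
\begin{equation}\label{eq:pair}
P(T\le F)\le Ce^{-c_0^2d/(4D_n)} .
\end{equation}
A union bound gives the theorem with $CM$ in place of $M$.

To remove the factor $C$, it suffices to show that $P(T>F)\ge2^{-8}$. Indeed, choose $\theta\in(0,1)$ with $C^\theta(1-2^{-8})^{1-\theta}\le1$. The weighted geometric mean of the two bounds is then $P(T\le F)\le e^{-\theta c_0^2d/(4D_n)}$.

Split the vertices into at most eight classes: each of $u,v,w,a,b$ alone, the remaining leaves of $u$, the remaining $q_i$, and the rest. No edge lies within a class. Negating all codes in a class preserves the joint law. Average the scores over all such sign changes, so that a product of dot products survives only if every class occurs in it an even number of times.

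For $n=1$, only an edge joining the two queried vertices survives. Thus $T$ averages to $1$, and $F$ to $0$ or $\ip ab^2$. For $n=2$, the score $F$ is odd in $a$ and averages to $0$. Since $\{v\}$ is the only class adjacent to both $u$ and $w$, the score $T$ averages to $1+\ip uv\ip wu\ip vw$. In all cases the average of $T-F$ is almost surely positive. So at least one of at most $2^8$ sign patterns has $T>F$, and each does so with probability $P(T>F)$.
\end{proof}

For $k\ge(1+L)d$, recovery therefore succeeds with probability at least $1-\tau$ when
\[
k\le\frac{cd^2}{\log(M/\tau)}\quad\text{(edge queries)},\qquad k\le\frac{cd^{3/2}}{\sqrt{\log(M/\tau)}}\quad\text{(edge composition)}.
\]

\subsection{Necessity of the Corrections}\label{sec:needed}
The proof is complete, and the two examples below only explain the form of the statement. The first shows that Theorems 10.6 and 11.6 of \cite{Qiu} fail when $k=o(d)$.

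\begin{theorem}[Few Edges]
Let $L=0$ and $4\le k\le d$, and let $a,b$ lie outside the graph. For $n=1,2$ and large $d$, we have $P(T\le F)\ge e^{-Cd}$.
\end{theorem}
\begin{proof}
Let $\eta=1/100$. Condition on $q_1,q_2$ lying within distance $\eta$ of $-u$ and on $r_1,r_2$ lying within distance $\eta$ of $v$. The sphere is covered by at most $(1+2/\eta)^d$ caps of radius $\eta$, so this event has probability at least $(1+2/\eta)^{-4d}$. By symmetry, the conditioning does not change the law of the codes other than $q_1,q_2,r_1,r_2$.

Now $\|G-G'\|\le4\eta$, where $G'$ is obtained by deleting these two edges and replacing $u$ by $-u$. Apply Theorems \ref{thm:query} and \ref{thm:comp} to $G'$ with a small constant $\epsilon$, and apply Theorem \ref{thm:noise} to its isolated part and the transpose of that part. With probability tending to one, $u^TG'v\le-1/2$ if $n=1$, while if $n=2$,
\[
u^TG'^2w\le-1/2,\qquad\|G'^Tu\|,\ \|G'w\|\le2+\rho\le5 .
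\]
In both cases $T\le-1/2+4\eta(10+4\eta)<0$. Given the codes of the graph, $F\ge0$ with probability at least $1/2$.
\end{proof}

The second example shows that edges into $w$ cannot be traded for edges out of $u$, as is done in \cite[Theorems 11.7 and 11.8]{Qiu}. Take $j=\lceil d^{3/4}\rceil$ pendant edges of each of these two kinds, with leaf sums $p$ and $p'$, and no isolated edges. The proof of Theorem \ref{thm:conn} with $\epsilon=d^{-2/5}$ gives $T-F=1+\ip p{p'}+o(1)$ in probability. The vectors $p,p'$ are independent and rotation invariant, and their squared norms have mean $j$ and variance $2j(j-1)/d$. Hence $\sqrt d\,\ip p{p'}/j$ tends in law to a standard normal, and $P(T>F)\to1/2$. The variance used in \cite{Qiu} tends to zero here, so \eqref{eq:old} would give a limit of at least $1-e^{-3/2}>3/4$.

\section{Other Binding Operations}
Two companion results in \cite{Qiu} relate the tensor product to other bindings. Both follow from standard arguments, which we include for completeness.

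The first is universality \cite[Theorem 6.1]{Qiu}. A binding $\psi$ respects superposition when it is bilinear. The linear map $\Psi(B)=\sum_{i,j}B_{ij}\psi(e_i,e_j)$ then satisfies $\Psi(xy^T)=\psi(x,y)$. It is the only such map because the matrices $e_ie_j^T$ form a basis.

The second is the bound $P(A)\ge1-Me^{-cd/k^n}$ for Rademacher codes bound by the Hadamard product, with spurious vertices outside the graph \cite[Theorems 10.3 and 11.3]{Qiu}. Here $G$ is a vector and the score of $(a,b)$ is $\sum_la_lb_lG_l^n$. The graph is a forest, so $G_l$ is a sum of $k$ independent signs, and the computation in \eqref{eq:gauss} gives $Ee^{G_l^2/(4k)}\le\sqrt2$. The difference $T-F$ is a sum of $d$ independent terms $Z_l$ with mean $n$ and $|Z_l|\le2|G_l|^n$. For $\lambda=c/k^n$ with $c$ small,
\[
Ee^{-\lambda Z_l}\le1-\lambda+\lambda^2E\big[Z_l^2e^{\lambda|Z_l|}\big]\le1-\lambda+C\lambda^2k^n\le e^{-\lambda/2}.
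\]
Hence $P(T\le F)\le e^{-\lambda d/2}$, and a union bound finishes the argument.

\section{Conclusion}
Both capacity scales for tensor-spherical embeddings come from one quantity, the factor $\rho$ by which the isolated edges stretch a vector. An edge query pays this factor once. By the rotation identity \eqref{eq:rot}, an edge composition pays it twice, and the dependence among its terms never has to be examined. We have not treated the operations of order three and higher that are sketched in \cite[Section 12.1]{Qiu}.

\end{document}
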